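\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\plug}{f_{n}^{\mathrm{plug}}}
\newcommand{\Rs}{R_{n}^{\mathrm{sgn}}}

\title{A Short Proof of the $\chi^{2}$ Criterion\\ for Certifying Fair Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that releases encoded data would like a finite sample to reveal how unfair a classifier built on that data can be. Gitiaux and Rangwala found that a finite $\chi^{2}$ mutual information between features and representations suffices for this, and is necessary when the encoder is deterministic. We give a short proof of both directions. Necessity follows from exchanging two unobserved points between the demographic groups. Sufficiency follows from one variance computation, with a constant four times smaller than the original one. The exchange yields exactly the original finite-sample lower bound for the signed disparity used in the original proof. For the absolute disparity, we show that this exact bound is false and prove a corrected one. The criterion itself holds under both conventions.
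\end{abstract}

\section{Introduction}

A data controller who publishes representations $Z$ of features $X$ does not choose the classifiers that will be trained on them. A fairness guarantee with respect to a sensitive attribute $S$ must therefore cover every classifier, although the controller holds only a finite sample. Gitiaux and Rangwala \cite{GR} characterize the deterministic encoders for which this is possible: the $\chi^{2}$ mutual information between $X$ and $Z$ must be finite for every distribution of the features. They also show that the condition is sufficient for randomized encoders.

Their argument goes through five lemmas. It converts disparities into balanced error rates, runs one random labeling argument for finite information and another for infinite information, and compares a plug-in rule with the Bayes rule by a case analysis on posterior probabilities. \emph{We derive the criterion directly from the definition of disparity, with a single lemma.}

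For necessity, we split a finite set into two groups at random and draw a fresh point from each. If the sample contains neither point, the two can trade groups without changing the sample, so no auditor can tell which is which. For sufficiency, the empirical signed disparity is unbiased, so the rule that maximizes it loses on average no more than it overfits. The complete proof is in Sections \ref{app:nec} and \ref{app:suf}.

One statement of \cite{GR} needs a correction. Disparity is defined there with an absolute value, but the proof of the lower bound works with the signed quantity. We treat both. Section \ref{sec:sign}, which the main proof does not use, shows that the distinction matters at finite sample sizes.

\textbf{Related work.} Lower bounds based on unobserved points are classical \cite[Ch.~7]{DGL}, and \cite{GR} follows that model. Our exchange adapts the no-free-lunch proof in \cite[Ch.~5]{SB}, which pairs labelings that differ at one unobserved point. Moving two points instead keeps the group sizes fixed, so that group-conditional probabilities have fixed denominators. Our upper bound keeps the plug-in auditor of \cite{GR} and the variance identity behind their estimate, which appears for Gaussian channels in \cite[Lemma~1]{GGNP}. It replaces the comparison with the Bayes rule by the usual argument for empirical risk minimization. Later work gives high-probability certificates for encoders with finitely many values \cite{FARE} and studies how to learn sets that separate two distributions \cite{GHP}. We know of no proof of the criterion other than the one in \cite{GR}.

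\section{The Certification Criterion}

\subsection{Background}

Let $\mu$ be a distribution of $(X,S)$ on $\mathcal{X}\times\{0,1\}$, where $\mathcal{X}\subset[0,1]^{D}$ and $0<P(S=1)<1$. An encoder $t$ is a known Markov kernel $t(\cdot\,|\,x)$ that generates $Z\in\mathcal{Z}\subset\mathbb{R}^{d}$ from $X$. If it is deterministic, we write $Z=t(X)$. Let $\mu^{s}$ be the law of $Z$ given $S=s$. All sets and functions are Borel.

\begin{defn}{\bf Disparity.}
The signed and absolute disparities of $f:\mathcal{Z}\to\{0,1\}$ are
\[
A(f)\triangleq\int f\,d\mu^{1}-\int f\,d\mu^{0},\qquad \Delta(f)\triangleq|A(f)|.
\]
The demographic parity certificate is $\Delta^{*}\triangleq\sup_{f}\Delta(f)$. Since $A(1-f)=-A(f)$, it also equals $\sup_{f}A(f)$.
\end{defn}

\begin{defn}{\bf Auditing gap.}
An auditor maps an i.i.d.\ sample $\mathcal{D}_{n}=\{(x_{i},s_{i})\}_{i=1}^{n}$ from $\mu$ to a classifier $f_{n}:\mathcal{Z}\to\{0,1\}$. Its gap is $\Delta^{*}-\Delta(f_{n})\geq0$. The minimax gap and its signed version are
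\[
R_{n}\triangleq\inf_{f_{n}}\sup_{\mu}E[\Delta^{*}-\Delta(f_{n})],\qquad
\Rs\triangleq\inf_{f_{n}}\sup_{\mu}E[\Delta^{*}-A(f_{n})].
\]
\end{defn}

Auditors may read the features $x_{i}$, as the plug-in auditor of \cite{GR} does. Our lower bounds thus also cover auditors that read only the pairs $(t(x_{i}),s_{i})$. We write $n_{s}=|\{i:s_{i}=s\}|$.

Let $L(x,z)$ be the density of the law of $(X,Z)$ with respect to the product of its marginals. The $\chi^{2}$ mutual information is
\[
I_{\chi^{2}}(X,Z)\triangleq\iint(L-1)^{2}\,dP_{X}\,dP_{Z},
\]
and is infinite if there is no such density. Let $I\triangleq\sup_{\mu}I_{\chi^{2}}(X,Z)$.

If $Z=t(X)$ is discrete with mass function $p$, then $L(x,z)=\mathbf{1}\{t(x)=z\}/p(z)$. Each atom contributes $1$ to $\iint L^{2}$, so $I_{\chi^{2}}(X,Z)$ is the number of atoms minus one. For a deterministic encoder we thus have
\begin{equation}
\label{eq:count}
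I=|t(\mathcal{X})|-1,
\end{equation}
and the supremum is attained by a discrete distribution, even when it is infinite.

\subsection{Necessary Condition}

\begin{thm}
\label{th:nec}
Let $n\geq1$ and let $t$ be deterministic and nonconstant. Then
\begin{equation}
\label{eq:signed}
\Rs\geq\left(1-\frac{1}{I}\right)^{n},
\end{equation}
and, for every integer $k$ with $1\leq k\leq(I+1)/2$,
\begin{equation}
\label{eq:abs}
R_{n}\geq1-\sqrt{1-(1-1/k)^{n+2}}.
\end{equation}
In particular, $R_{n}=1$ if $I=\infty$. The bound \eqref{eq:abs} still holds if $P(S=1)$ is prescribed, and if the expectation is conditioned on any prescribed $s_{1},\dots,s_{n}$.
\end{thm}

Inequality \eqref{eq:signed} is the bound of \cite[Theorem~2.1]{GR} under the sign convention of its proof. The case $I=\infty$ of \eqref{eq:abs} is \cite[Corollary~2.2]{GR}. Solving for $I$ gives the trade-off of \cite[Corollary~2.1]{GR}; in \eqref{eq:abs}, take $k=\lceil I/2\rceil$ and use $1-\sqrt{1-u}\geq u/2$.

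\begin{corollary}
Let $t$ be deterministic. If $\Rs\leq\epsilon<1$, then $I\leq1/(1-\epsilon^{1/n})$. If $R_{n}\leq\epsilon<1/2$, then $I\leq2/(1-(2\epsilon)^{1/(n+2)})$.
\end{corollary}

\subsection{Sufficient Condition}

Define the empirical group distributions and the empirical signed disparity by
\[
\mu_{n}^{s}\triangleq\frac{1}{n_{s}}\sum_{i:s_{i}=s}t(\cdot\,|\,x_{i}),\qquad
A_{n}(f)\triangleq\int f\,d\mu_{n}^{1}-\int f\,d\mu_{n}^{0}.
\]
The plug-in auditor $\plug$ maximizes $A_{n}$ by predicting the group with the larger empirical density.\footnote{For a choice that is jointly measurable in $z$ and the sample, let $\plug(z)=1$ exactly when $\mu_{n}^{1}(C)>\mu_{n}^{0}(C)$ for all small enough dyadic cubes $C\ni z$. By martingale convergence, this picks the larger density with respect to $\mu_{n}^{0}+\mu_{n}^{1}$ at almost every point where the densities differ.}

\begin{thm}
\label{th:suf}
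Let $t$ be any encoder, deterministic or randomized. For every $\mu$, conditionally on any $s_{1},\dots,s_{n}$ with $n_{0},n_{1}\geq1$,
\begin{equation}
\label{eq:suf}
E|\Delta^{*}-\Delta(\plug)|\leq E[\Delta^{*}-A(\plug)]
\leq\frac{1}{2}\sum_{s=0,1}\sqrt{\frac{I_{\chi^{2}}(X,Z|S=s)}{n_{s}}}.
\end{equation}
\end{thm}

This is \cite[Theorem~2.2]{GR} with $1/2$ in place of $2$. Together with \eqref{eq:count}, the two theorems give the criterion.

\begin{corollary}
Let $t$ be deterministic, and condition on $s_{1},\dots,s_{n}$ with $n_{0},n_{1}\geq1$. If $I_{\chi^{2}}(X,Z)$ is finite for every distribution of the features, then $I<\infty$, and the expected gap of $\plug$ is at most $\frac12\sqrt{I}\,(n_{0}^{-1/2}+n_{1}^{-1/2})$ for all $\mu$. Otherwise, every auditor has worst-case expected gap $1$, however large $n_{0}$ and $n_{1}$ are.
\end{corollary}

\subsection{Signed versus Absolute Disparity}
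\label{sec:sign}

The display in \cite[Theorem~2.1]{GR} subtracts $(1-1/I_{\chi^{2}}(X,Z))^{n}$ from the gap. If this term is read as lying inside the supremum over $\mu$, the claim is immediate, because the term vanishes when $Z$ has two atoms. The proof of \cite[Corollary~2.1]{GR} uses the stronger reading $R_{n}\geq(1-1/I)^{n}$.

The argument given for that inequality identifies the disparity with one minus twice the balanced error rate. This quantity is $A(f)$, and the resulting statement is \eqref{eq:signed}. With $\Delta(f)$ instead, an auditor is also rewarded for chance correlations of the wrong sign. The bound then holds up to a term of order $I^{-1/2}$, and such a term cannot be avoided.

\begin{prop}
\label{pr:sign}
Let $t$ be deterministic with $K=I+1$ values, where $2\leq K<\infty$.
\begin{enumerate}
\item[(i)] For all $n\geq1$, $R_{n}\geq(1-1/I)^{n}-2/\sqrt{I}$.
\item[(ii)] If $K=2^{m}$ with $m\geq11$, and $n\geq8m+1$, then $R_{n}\leq1-1/(4\sqrt{K})$.
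\end{enumerate}
\end{prop}

\textbf{Example.} For $K=2^{20}$ and $n=161$,
\[
R_{n}\leq1-\frac{1}{4096}<1-\frac{161}{2^{20}-1}\leq\left(1-\frac1I\right)^{n}.
\]
Hence $\Rs$ cannot be replaced by $R_{n}$ in \eqref{eq:signed}.

\section{Smoothed and Other Randomized Encoders}

The proof of Theorem \ref{th:suf} works with any reference distribution.

\begin{corollary}
\label{cor:ref}
Suppose that $t(\cdot\,|\,x)$ has density $\ell(x,\cdot)$ with respect to a probability measure $Q$, and that $\int\ell(x,z)^{2}Q(dz)\leq M$ for all $x$. Then \eqref{eq:suf} holds with right-hand side $\frac12\sqrt{M}\,(n_{0}^{-1/2}+n_{1}^{-1/2})$.
\end{corollary}

\textbf{Gaussian noise.} Let $t(\cdot\,|\,x)=\mathcal{N}(u(x),\sigma^{2}\mathrm{Id})$ with $\|u(x)\|_{2}\leq\rho$ for all $x$. Taking $Q=\mathcal{N}(0,\sigma^{2}\mathrm{Id})$ gives $M=\exp(\rho^{2}/\sigma^{2})$. This recovers the convergence rate in \cite[Theorem~3.1]{GR}.

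\textbf{Necessity requires a deterministic encoder.} It is conjectured in \cite{GR} that the lower bound extends to randomized encoders. It does not. Let $\mathcal{X}=[0,1)$ and $Z=(J,\lfloor2^{J}X\rfloor)$, where $J$ is independent of $(X,S)$ and $P(J=j)=2^{-j-1}$ for $j\geq0$. For uniform $X$,
\[
1+I_{\chi^{2}}(X,Z)=\sum_{j\geq0}2^{-j-1}2^{j}=\infty.
\]
Yet $Z$ is constant when $J=0$, so $\Delta^{*}\leq1/2$ for every $\mu$, and $R_{n}\leq\Rs\leq1/2$. The plug-in auditor even converges at the usual rate: the choice $Q(j,w)=3^{-j-1}$ for integers $0\leq w<2^{j}$ gives $M=\sum_{j\geq0}(3/4)^{j+1}=3$.

\section{Conclusion}

The $\chi^{2}$ criterion rests on two elementary facts. Unobserved points can trade groups unnoticed, and the variance of an average of $n$ independent terms decays as $1/n$. The $\chi^{2}$ mutual information links them: it is the variance in the second fact and, for a deterministic encoder, it counts the points available for the first.

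\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{th:nec}}
\label{app:nec}

Let $k_{0},k_{1}\geq1$ be integers with $k_{0}+k_{1}\leq I+1$. By \eqref{eq:count}, there is a set $T\subset\mathcal{X}$ of $k_{0}+k_{1}$ points on which $t$ is injective. We identify these points with their images. Let $G=(G_{0},G_{1})$ be a uniformly random partition of $T$ with $|G_{s}|=k_{s}$.

Fix $\pi\in(0,1)$. Let $\mu_{G}$ be the distribution under which $P(S=1)=\pi$ and, given $S=s$, $X$ is uniform on $G_{s}$. The groups are disjoint, so $\Delta^{*}=1$. A supremum over $\mu$ is at least an average over $G$, so it suffices to bound the gaps of an arbitrary auditor on average over $G$.

\begin{lem}
\label{lem:swap}
Fix $s_{1},\dots,s_{n}$. Given $G$, draw $x_{i}\in G_{s_{i}}$, $U\in G_{1}$ and $V\in G_{0}$ uniformly and independently. Let $h:T\to\mathbb{R}$ be determined by $x_{1},\dots,x_{n}$, with $\max h-\min h\leq1$. Then, with $0^{0}=1$,
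\[
E[h(U)-h(V)]\leq1-(1-1/k_{0})^{n_{0}}(1-1/k_{1})^{n_{1}}.
\]
\end{lem}

\begin{proof}
All possible outcomes $(G,x_{1},\dots,x_{n},U,V)$ are equally likely. Let $B$ be the event that neither $U$ nor $V$ is among the $x_{i}$. Its probability is $(1-1/k_{0})^{n_{0}}(1-1/k_{1})^{n_{1}}$. For an outcome in $B$, move $U$ to $G_{0}$, move $V$ to $G_{1}$, and exchange their names. This is an involution of $B$ that fixes every $x_{i}$, hence fixes $h$, and changes the sign of $h(U)-h(V)$. So $B$ contributes zero to the expectation. Outside $B$, the difference is at most $1$.
\end{proof}

\textbf{Signed disparity.} Take $k_{1}=1$ and $h=f_{n}$. Averaging $h(U)-h(V)$ over $U$ and $V$ gives $A(f_{n})$. With probability $(1-\pi)^{n}$, all the $s_{i}$ are $0$. Applying the lemma on this event, and $1-A(f_{n})\geq0$ elsewhere, we get
\[
E[1-A(f_{n})]\geq(1-\pi)^{n}(1-1/k_{0})^{n}.
\]
Let $\pi\to0$, and take $k_{0}=I$, or let $k_{0}\to\infty$ if $I=\infty$. This proves \eqref{eq:signed}.

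\textbf{Absolute disparity.} Take $k_{0}=k_{1}=k$, any $\pi$, and any $s_{1},\dots,s_{n}$. Append to the sample two more independent uniform points $U'\in G_{1}$ and $V'\in G_{0}$, which the auditor does not use. Apply the lemma to these $n+2$ points with $h=(f_{n}(U')-f_{n}(V'))f_{n}$. Then
\[
\bigl(E\Delta(f_{n})\bigr)^{2}\overset{(a)}{\leq}E[A(f_{n})^{2}]\overset{(b)}{=}E[h(U)-h(V)]\leq1-(1-1/k)^{n+2}.
\]
Here $(a)$ is Jensen's inequality. Step $(b)$ holds because, given $G$ and $\mathcal{D}_{n}$, the differences $f_{n}(U')-f_{n}(V')$ and $f_{n}(U)-f_{n}(V)$ are independent with mean $A(f_{n})$. This proves \eqref{eq:abs} conditionally on the $s_{i}$. They are independent of $G$, so averaging over them gives the unconditional bound. If $I=\infty$, let $k\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:suf}}
\label{app:suf}

The first inequality in \eqref{eq:suf} follows from $A\leq\Delta\leq\Delta^{*}$. For the second, we may assume that $I_{s}=I_{\chi^{2}}(X,Z|S=s)$ is finite for $s=0,1$. Let $L_{s}$ be the density $L$ computed given $S=s$. For almost every $x$ in group $s$, $L_{s}(x,\cdot)$ is the density of $t(\cdot\,|\,x)$ with respect to $\mu^{s}$. Hence $\mu_{n}^{s}-\mu^{s}$ has density
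\[
W_{s}(z)=\frac{1}{n_{s}}\sum_{i:s_{i}=s}\bigl(L_{s}(x_{i},z)-1\bigr).
\]
For $\mu^{s}$-almost every $z$ the summands are i.i.d.\ and centered, so $E\int W_{s}^{2}\,d\mu^{s}=I_{s}/n_{s}$. Therefore,
\begin{equation}
\label{eq:chain}
\Delta^{*}-EA(\plug)
\overset{(a)}{\leq}E\bigl[(A_{n}-A)(\plug)\bigr]
\overset{(b)}{\leq}\frac12\sum_{s}E\int|W_{s}|\,d\mu^{s}
\overset{(c)}{\leq}\frac12\sum_{s}\sqrt{\frac{I_{s}}{n_{s}}}.
\end{equation}
Step $(a)$ holds because $A(f)=EA_{n}(f)\leq EA_{n}(\plug)$ for every fixed $f$. For $(b)$, the linear functional $A_{n}-A$ vanishes on constants, so we may replace $\plug$ by $\plug-\frac12$, whose absolute value is $\frac12$. Step $(c)$ is the Cauchy--Schwarz inequality. \qed

\medskip
This completes the proof of the criterion. The remaining proofs concern the complements to it.

\subsection{Proof of Corollary \ref{cor:ref}}

With respect to $Q$, the density $W_{s}(z)$ of $\mu_{n}^{s}-\mu^{s}$ is the average over group $s$ of the centered variables $\ell(x_{i},z)-E[\ell(X,z)|S=s]$. Thus $E\int W_{s}^{2}\,dQ\leq M/n_{s}$, and \eqref{eq:chain} applies with $Q$ as the integrating measure. \qed

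\subsection{Proof of Proposition \ref{pr:sign}}

\textbf{Part (i).} We use the independent labels of \cite{GR} and account for the imbalance between the groups. Let $X$ be uniform on $K$ points with distinct images, and let $S=(1+\xi_{Z})/2$, where the $\xi_{z}$ are independent fair signs. For any auditor, put
\[
\beta=\frac1K\sum_{z}\xi_{z},\qquad\gamma=\frac1K\sum_{z}\xi_{z}(2f_{n}(z)-1).
\]
Suppose that $\xi$ is not constant. Then $\Delta^{*}=1$, each group has probability at most $(1+|\beta|)/2$, and $f_{n}$ mispredicts $S$ with probability $(1-\gamma)/2$. The sum of its two group-conditional error rates is $1-A(f_{n})$, which is therefore at least $(1-\gamma)/(1+|\beta|)$. Applying this to $1-f_{n}$ as well gives
\[
1-\Delta(f_{n})\geq\frac{1-|\gamma|}{1+|\beta|}\geq1-|\gamma|-|\beta|.
\]
For constant $\xi$ the last expression is at most $0$. So the worst-case expected gap is at least $1-E|\gamma|-E|\beta|$, where the expectations are over all $\xi$ and the sample.

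By Cauchy--Schwarz, $E|\beta|\leq K^{-1/2}$. Given the sample, the signs at unobserved points remain independent and fair, so they likewise contribute at most $K^{-1/2}$ to $E|\gamma|$. The observed points contribute at most their expected fraction, $1-(1-1/K)^{n}$. Hence $R_{n}\geq(1-1/K)^{n}-2/\sqrt{K}$, which implies (i).

\medskip
\textbf{Part (ii).} The auditor makes a random guess, drawing its randomness from the sample. The tools are von Neumann's extraction of fair bits \cite{vN}, the polynomial construction of limited independence \cite{Joffe}, and the fourth moment method \cite{Berger}.

Identify $t(\mathcal{X})$ with the field of $2^{m}$ elements, written as $m$-bit strings and ordered arbitrarily. Let $z_{i}=t(x_{i})$ and $r=4m$. The auditor compares $z_{2i}$ with $z_{2i+1}$ for $i=1,\dots,r$.
\begin{itemize}
\item If some pair is tied, it returns the indicator of $\{z_{1}\}$.
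\item Otherwise, it reads the $r$ comparison bits as the four coefficients of a polynomial of degree at most $3$. It lets $f_{n}(z)$ be the first bit of the value of this polynomial at $z$.
\end{itemize}
Fix $\mu$. Let $p$ be the mass function of $Z$, let $\delta=\mu^{1}-\mu^{0}$, and let $c=\sum_{z}p(z)^{2}$. The probability $q$ of some tie satisfies $q\leq rc$. Note that $\sum_{z}|\delta(z)|=2\Delta^{*}$ and $\sum_{z}\min_{s}\mu^{s}(z)=1-\Delta^{*}$.

If there is a tie, then
\[
\Delta(f_{n})=\max_{s}\mu^{s}(z_{1})-\min_{s}\mu^{s}(z_{1})\geq p(z_{1})-(1-\Delta^{*}).
\]
Since $z_{1}$ is independent of the pairs, the expected gap given a tie is at most $1-c$.

Given that there is no tie, the comparison bits are independent and fair by symmetry. By polynomial interpolation, the values $f_{n}(z)$ are then fair bits, any four of which are independent. The variable $Y=2A(f_{n})=\sum_{z}\delta(z)(2f_{n}(z)-1)$ therefore satisfies
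\[
EY^{2}=\sum_{z}\delta(z)^{2}\geq\frac{(2\Delta^{*})^{2}}{K},\qquad EY^{4}\leq3(EY^{2})^{2}.
\]
H\"older's inequality $EY^{2}\leq(E|Y|)^{2/3}(EY^{4})^{1/3}$ gives $E|Y|\geq(EY^{2}/3)^{1/2}$. The expected gap given no tie is thus at most $\Delta^{*}(1-1/\sqrt{3K})\leq1-1/\sqrt{3K}$.

Altogether, the expected gap is at most $1-qc-(1-q)/\sqrt{3K}$. If $q\leq1/2$, then $(1-q)/\sqrt{3K}\geq1/(4\sqrt{K})$. If $q>1/2$, then $qc\geq q^{2}/r>1/(16m)\geq1/(4\sqrt{K})$, because $2^{m/2}\geq4m$ for $m\geq11$. \qed

\end{document}
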